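# Maximizing the True AUC in Black-Box Prompt Tuning via Multilevel Linearization: A Sharp Threshold at Smoothness 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box prompt tuning on imbalanced data aims at a large AUC, but it optimizes a surrogate because the ranking indicator is discontinuous. A black-box method never differentiates the model, so we ask how many queries the surrogate actually saves. Suppose that the scores and the population AUC are smooth in the prompt, and that the two score distribution functions have $\beta$-Hölder gradients. We show that, up to logarithms and polynomial factors in the latent dimension, the query complexity of finding an $\epsilon$-stationary point of the true AUC that is no worse than the initial prompt is
$$\epsilon^{-\gamma},\qquad \gamma=\max\{3,\ 7/2-2\beta\}.$$
For $\beta\ge 1/4$, this is the rate that variance reduction achieves for smooth surrogates. Below $1/4$ the discontinuity has an unavoidable price, which never exceeds $\epsilon^{-1/2}$. The upper bound is attained by a method that ranks linearized scores refreshed on many time scales. The lower bound holds for all randomized algorithms, already in logarithmic dimension.

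## Introduction

When a language model is available only through an API, it can be adapted by tuning a continuous prompt in a low-dimensional subspace (Sun et al. 2022). The main cost is the number of queries. On imbalanced data, a natural objective is the AUC, the probability that a positive example is scored above a negative one.

Zhang et al. (2025) combine these two ingredients in BPT-FZG. They replace the indicator in the AUC by a square loss, remove the sample pairs through a saddle point formulation, and prove convergence to a stationary point of that formulation.

However, their objective depends on the scores only through two moments of each class, so its stationary points need not be stationary for the AUC. Moreover, BPT-FZG updates the prompt by finite differences, which make sense for the indicator too. This raises a question: *how much more expensive is it to tune the prompt for the AUC itself?*

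Existing zeroth-order theory does not answer it. For smooth sample losses, $O(d\epsilon^{-4})$ queries suffice (Ghadimi and Lan 2013), and variance reduction gives $O(d\epsilon^{-3})$ (Fang et al. 2018). For Lipschitz sample losses with a smooth mean, the bound of Kornowski and Shamir (2024) gives $O(d\epsilon^{-4})$. The ranking indicator is not even continuous.

In this paper, we determine the exponent of $\epsilon$. The useful fact is that the discontinuity lies outside the black box. Scores can be extrapolated from earlier queries, and the extrapolated scores can be ranked for free.

### Main Contributions

- We propose black-box prompt tuning with multilevel linearization (BPT-ML). It finds an $\epsilon$-stationary point of the true AUC with $\tilde O(\mathrm{poly}(d)\,\epsilon^{-\gamma})$ queries, whatever the class ratio. Its exponent is at most $7/2$, even without Hölder regularity of the score densities.
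- We prove a lower bound of $\tilde\Omega(\epsilon^{-\gamma})$ for every $\beta\in[0,1]$. It allows unlimited adaptive reuse of examples.
- Together, these results show that the true AUC can be optimized at the rate $\epsilon^{-3}$ if and only if $\beta\ge1/4$.

## Related Works

### AUC Maximization

The saddle point form of the square loss is due to Ying, Wen, and Lyu (2016), and Yang and Ying (2022) survey surrogate methods. Zhou and Skiena (2023) maximize the empirical AUC of linear scorers exactly. On the statistical side, Sherman (1993) analyzes rank correlation by splitting it into a smooth linear part and a small degenerate part. We apply the same decomposition to a different estimator. A threshold at smoothness $1/4$ also occurs in estimating the integral of a squared density (Bickel and Ritov 1988). Ours arises from the cost of refreshing linearizations.

### Variance Reduction and Lower Bounds

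Our telescoping estimator builds on multilevel Monte Carlo (Giles 2008), and its nested reference points come from Zhou, Xu, and Gu (2018). The difference is that we telescope score distributions, since sample gradients of the loss carry no information here.

Chains of hidden directions underlie the lower bounds of Carmon et al. (2020) and Arjevani et al. (2023). Their dimension is polynomial in $1/\epsilon$, so they cannot match an upper bound that contains powers of $d$. Bubeck and Mikulincer (2020) study low dimension with exact oracles, and Xia and Yuan (2026) give zeroth-order lower bounds that are joint in dimension and accuracy. Hiding sign vectors in weakly biased samples is also a known device; see, for example, Zhou (2026). Our construction nests two chains and uses an oscillating score density to turn such a bias into a gradient of the AUC.

## Methodology

**Notations.** Let $z\in\mathbb R^d$ be the latent prompt, with initial value $0$, and let $h(z,X)$ be the model's score on input $X$. Let $X^+$ and $X^-$ be independent examples from the two classes. Define
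$$\mathrm{AUC}(z)=\Pr\big(h(z,X^+)>h(z,X^-)\big),\qquad G_\pm(z,s)=\Pr\big(h(z,X^\pm)\le s\big).$$
An algorithm may draw independent examples from either class, and it learns about them only through queries. One *query* returns $h(z,X)$ for a chosen $z$ and a previously drawn $X$. The symbols $\lesssim$ and $O$ hide absolute constants, and $\tilde O$ also hides logarithms.

### Linearized Scores

Fix a step length $\mu\in(0,1/4]$. Put $J=\lfloor\log_2(1/\mu)\rfloor$ and $R_j=2^j\mu$, so that $R_J\le1<R_{J+1}\le 2$. Given anchors $c_1,\dots,c_J\in\mathbb R^d$, define $h_0=h$ and
$$h_j(z,X)=h(c_j,X)+\sum_{i=1}^d\frac{h(c_j+\mu d^{-1/2}e_i,X)-h(c_j,X)}{\mu d^{-1/2}}\,(z-c_j)_i. \tag{1}$$
After $d+1$ queries, $h_j(\cdot,X)$ is known everywhere.

### Black-box Prompt Tuning with Multilevel Linearization

For $j=1,\dots,J+1$, draw independent batches $S_j^\pm$ of $n_j=2^jN$ examples from each class. Form the signed measures
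$$\hat P^\pm_{j,z}=\frac1{n_j}\sum_{X\in S_j^\pm}\big(\delta_{h_{j-1}(z,X)}-\delta_{h_j(z,X)}\big).$$
Here and below, **terms involving $h_{J+1}$ are omitted**. For fixed anchors, the expectations telescope to the law of the true score. We estimate the AUC by
$$\hat A(z)=\sum_{j,k=1}^{J+1}\iint \mathbb I[s>s']\,d\hat P^+_{j,z}(s)\,d\hat P^-_{k,z}(s'). \tag{2}$$
This uses all pairs across all levels and can be computed by sorting. Larger batches are queried less often, so each level has the same amortized cost.

**Algorithm 1: BPT-ML**

1. Draw the batches once. Set $z_0=0$ and $T=\lfloor\mu^{-2}\rfloor+1$.
2. For $t=0,\dots,T-1$:
   - For each $j\le J$ such that $2^j$ divides $t$, set $c_j=z_t$ and compute (1) on $S_j^\pm\cup S_{j+1}^\pm$.
   - Query $S_1^\pm$ at $z_t$ and at its $2d$ neighbors $z_t\pm\mu e_i$.
   - If some neighbor $z'$ has $\hat A(z')-\hat A(z_t)\ge2\mu^2$, set $z_{t+1}=z'$. Otherwise output $z_t$ and stop.
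3. Output $z_T$.

## Convergence

We work under three assumptions. The first and third are counterparts, for the scores and the true AUC, of the smoothness conditions that Zhang et al. (2025) place on the surrogate. All proofs are in the appendices.

**Assumption 1.** *For every $X$, the function $h(\cdot,X)$ and its gradient are $K$-Lipschitz.*

**Assumption 2.** *For a given $\beta\in[0,1]$, the functions $G_\pm$ are continuously differentiable on $\mathbb R^{d+1}$, with $\|\nabla G_\pm\|\le K$ and $\|\nabla G_\pm(p)-\nabla G_\pm(p')\|\le K\|p-p'\|^\beta$.*

**Assumption 3.** *The gradient of $\mathrm{AUC}$ is $K$-Lipschitz.*

**Remark 1.** For $\beta=0$, Assumption 2 is essentially a bound on the score densities. For $K\ge 1$, replacing $h(z,X)$ by $Kh(z/K^2,X)$ makes all the constants equal to $1$ and divides the gradient of the AUC by $K^2$. We therefore take $K=1$.

**Definition 1.** *A prompt $z$ is an $\epsilon$-solution if $\|\nabla \mathrm{AUC}(z)\|\le\epsilon$ and $\mathrm{AUC}(z)\ge \mathrm{AUC}(0)$.*

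The second condition excludes flat regions in which the prompt is worse than the initial one. Our lower bound uses it.

The iterates depend on the batches, so we control the error uniformly over the possible states of the algorithm.

**Definition 2.** *A configuration is a tuple $(z,z',c_1,\dots,c_J)$ of points of $\mu\mathbb Z^d$ such that $\|z\|_\infty\le T\mu$, $\|z'-z\|=\mu$, and both $z$ and $z'$ are within distance $R_j$ of $c_j$ for every $j$.*

For a fixed configuration and $x\in\{z,z'\}$, let $E^\pm_{j,x}=\hat P^\pm_{j,x}-\mathbb E\hat P^\pm_{j,x}$. These measures have total mass zero, and the true scores have no atoms. Expanding (2) therefore gives
$$\hat A(x)-\mathrm{AUC}(x)=\sum_j\int G_-(x,\cdot)\,dE^+_{j,x}-\sum_j\int G_+(x,\cdot)\,dE^-_{j,x}+\sum_{j,k}B_{jk}(x), \tag{3}$$
where $B_{jk}(x)=\iint\mathbb I[s>s']\,dE^+_{j,x}(s)\,dE^-_{k,x}(s')$. Put
$$\kappa=\max\{1,\mu^{2\beta-1/2}\},\qquad \Lambda=dJ^2+\log(N/\delta),\qquad \eta=\mu\Lambda/N,$$
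where $\delta\in(0,1)$ is the failure probability. The next two lemmas bound the linear and bilinear parts of (3).

**Lemma 1.** *Fix a configuration, an input $X$ and $G\in\{G_+,G_-\}$. For $1\le j\le J+1$, the function $\varphi_j(x)=G(x,h_{j-1}(x,X))-G(x,h_j(x,X))$ satisfies*
$$|\varphi_j(z')-\varphi_j(z)|\lesssim\mu\sqrt{\kappa R_j}.$$

**Lemma 2.** *Suppose $\eta\le\mu^2$. With probability at least $1-\delta/2$, we have $|B_{jk}(x)|\lesssim\eta$ for all configurations, all $j,k$, and $x\in\{z,z'\}$.*

**Theorem 1.** *Under Assumptions 1–3, let $N$ be the least positive integer with $N\ge CJ^2\Lambda\kappa/\mu$, where $C$ is a sufficiently large absolute constant. Algorithm 1 makes $\tilde O(d^2\mu^{-\gamma})$ queries. With probability at least $1-\delta$, its output satisfies*
$$\|\nabla \mathrm{AUC}(z)\|_\infty\le4\mu,\qquad \mathrm{AUC}(z)\ge \mathrm{AUC}(0).$$

**Corollary 1.** *For $\epsilon\le1$ and $\mu=\epsilon/(4\sqrt d)$, Algorithm 1 finds an $\epsilon$-solution with probability at least $1-\delta$, using $\tilde O(d^{2+\gamma/2}\epsilon^{-\gamma})$ queries.*

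The exponent of $\epsilon$ cannot be improved.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\beta\in[0,1]$, $\epsilon\le c$ and $d\ge C\log(1/\epsilon)$. Any randomized algorithm that finds an $\epsilon$-solution with probability at least $1/2$ on every instance satisfying Assumptions 1–3 makes, in the worst case, at least*
$$c\,\epsilon^{-\gamma}\big/\log^{5/2}(1/\epsilon)$$
*queries. This remains true if each query also returns $\nabla_zh(z,X)$.*

**Corollary 2.** *If $C\log(1/\epsilon)\le d\le\mathrm{polylog}(1/\epsilon)$, the query complexity is $\tilde\Theta(\epsilon^{-\gamma})$. In particular, no algorithm has a guarantee of the form $\mathrm{poly}(d)\,\epsilon^{-\gamma'}$ with $\gamma'<\gamma$.*

**Remark 2.** The threshold has a simple explanation. At distance $R$ from its anchor, a linearized score is wrong by $R^2$. This changes the opposite class's density at that score by $R^{2\beta}$, so the correction has variance $R^{4\beta}$. It must be refreshed $1/R$ times per unit of distance travelled. The product $R^{4\beta-1}$ stays bounded at small scales exactly when $\beta\ge1/4$.

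## Conclusion

We determined the optimal accuracy exponent for black-box optimization of the true AUC. It equals the exponent $3$ of smooth surrogates when $\beta\ge1/4$, and it rises linearly to $7/2$ as $\beta$ falls to $0$. We have not determined the optimal dependence on $d$, and our upper bound is large at the latent dimensions used in practice. The results are theoretical, and we report no experiments.

## References

Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199.

Bickel, P.; and Ritov, Y. 1988. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A*, 50.

Boucheron, S.; Bousquet, O.; and Lugosi, G. 2005. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9.

Bubeck, S.; and Mikulincer, D. 2020. How to trap a gradient flow. In *COLT*.

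Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Mathematical Programming*, 184.

Fang, C.; Li, C. J.; Lin, Z.; and Zhang, T. 2018. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*.

Ghadimi, S.; and Lan, G. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23.

Giles, M. 2008. Multilevel Monte Carlo path simulation. *Operations Research*, 56.

Kornowski, G.; and Shamir, O. 2024. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 25.

Sherman, R. 1993. The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61.

Sun, T.; Shao, Y.; Qian, H.; Huang, X.; and Qiu, X. 2022. Black-box tuning for language-model-as-a-service. In *ICML*.

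Xia, Y.; and Yuan, X.-T. 2026. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

Yang, T.; and Ying, Y. 2022. AUC maximization in the era of big data and AI: A survey. *ACM Computing Surveys*, 55.

Ying, Y.; Wen, L.; and Lyu, S. 2016. Stochastic online AUC maximization. In *NeurIPS*.

Zhang, H.; Liu, Z.; Gu, B.; and Chang, Y. 2025. Leveraging first and zeroth-order gradient to address imbalanced black-box prompt tuning via minimax optimization. In *AAAI*.

Zhou, B.; and Skiena, S. 2023. Does it pay to optimize AUC? arXiv:2306.01528.

Zhou, D.; Xu, P.; and Gu, Q. 2018. Stochastic nested variance reduction for nonconvex optimization. In *NeurIPS*.

Zhou, Q. 2026. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.

## Appendix A: The Upper Bound

The slope in (1) differs from $\nabla h(c_j,X)$ by at most $\mu/2$ in norm. In any configuration, every point of the segment $[z,z']$ therefore satisfies
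$$|h_j-h|\le R_j^2,\qquad\|\nabla h_j-\nabla h\|\le2R_j\qquad(0\le j\le J). \tag{4}$$
The logarithm of the number of configurations is $O(dJ^2)$. A union bound over all configurations and levels thus needs only confidence parameters $\delta'$ with $\log(1/\delta')\lesssim\Lambda$. We apply each concentration inequality with such a $\delta'$. Note that $\Lambda/n_j=\eta/R_j$.

### Proof of Lemma 1

For $j=J+1$, the function $\varphi_j$ is $O(1)$-Lipschitz and $R_j>1$, so the claim holds.

Let $j\le J$, $R=R_j$ and $e=h_{j-1}-h_j$. By (4), $|e|\le2R^2$ and $\|\nabla e\|\le4R$ on the segment. The chain rule and Assumption 2 give $\|\nabla\varphi_j\|\lesssim R^{2\beta}+R$ there.

For a second bound, write
$$\varphi_j(x)=e(x)\int_0^1\partial_sG\big(x,h_j(x)+re(x)\big)\,dr.$$
The integral is at most $1$ and changes by $O(\mu^\beta)$ between $z$ and $z'$. Hence $|\varphi_j(z')-\varphi_j(z)|\lesssim\mu R+R^2\mu^\beta$. Combining the two bounds,
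$$\frac{|\varphi_j(z')-\varphi_j(z)|^2}{\mu^2R}\lesssim R+\min\{R^{4\beta-1},\,R^3\mu^{2\beta-2}\}.$$
If $\beta\ge1/4$, the first entry of the minimum is at most $1$. Otherwise, use the first entry when $R\ge\sqrt\mu$ and the second when $R\le\sqrt\mu$. In each case it is at most $\mu^{2\beta-1/2}$. ∎

### Proof of Lemma 2

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1) for axis-parallel rectangles in $\mathbb R^2$, possibly unbounded. This class has VC dimension $4$. If $\hat\nu$ is the empirical measure of $n$ independent draws from $\nu$, then with probability at least $1-\delta'$ every rectangle $I$ satisfies
$$|\hat\nu(I)-\nu(I)|^2\le\frac{16\log(2n+1)+4\log(8/\delta')}{n}\max\{\nu(I),\hat\nu(I)\}.$$

Fix a configuration and $x$. By symmetry between the classes, assume $j\le k$. Let $\nu$ be the law of $(h_{k-1}(x,X^-),h_k(x,X^-))$, with the second coordinate omitted if $k=J+1$. Let $\hat\nu$ be its empirical measure on $S_k^-$. Condition on a batch $S_k^-$ for which all rectangles satisfy
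$$|\hat\nu(I)-\nu(I)|^2\lesssim\frac{\eta}{R_k}(\nu+\hat\nu)(I). \tag{5}$$
Solving this quadratic inequality also gives $|\hat\nu(I)-\nu(I)|\lesssim\sqrt{\eta\nu(I)/R_k}+\eta/R_k$.

Put $\Delta(s)=E^-_{k,x}((-\infty,s))$. Then $B_{jk}(x)$ is the centered average over $S_j^+$ of
$$Y=\Delta(h_{j-1}(x,X^+))-\Delta(h_j(x,X^+)).$$

*Range of $Y$.* For $k\le J$, $\Delta(s)$ is the difference of the values of $\hat\nu-\nu$ on the rectangles $\{(a,b):a<s\le b\}$ and $\{(a,b):b<s\le a\}$. By (4), on either rectangle the true negative score is within $R_k^2$ of $s$. Its density is at most $1$, so each rectangle has $\nu$-mass at most $2R_k^2$. Since $\eta\le\mu^2$ and $\mu\le R_k\le2$,
$$|Y|\lesssim\sqrt{\eta R_k}+\eta/R_k\lesssim\mu.$$
For $k=J+1$, (5) directly gives $|Y|\lesssim\sqrt\eta\le\mu$.

*Variance of $Y$.* Let $j\le J$. Both arguments of $\Delta$ lie in the interval $I_X$ of radius $R_j^2$ around the true score $h(x,X^+)$. Let $\bar\nu$ be the sum of the marginals of $\nu$ and $\hat\nu$, which has mass at most $4$. Applying (5) to horizontal and vertical strips gives $Y^2\lesssim(\eta/R_k)\,\bar\nu(I_X)$.

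The true positive score has density at most $1$, so Fubini's theorem gives $\mathbb E\,\bar\nu(I_X)\le8R_j^2$. This step requires no regularity of the linearized scores. Thus
$$\mathbb EY^2\lesssim\eta R_j^2/R_k\le\eta R_j.$$
If $j=k=J+1$, the bound $\mathbb EY^2\lesssim\eta R_j$ follows from $|Y|\lesssim\sqrt\eta$.

Bernstein's inequality now yields
$$|B_{jk}(x)|\lesssim\sqrt{\eta R_j\cdot\frac{\eta}{R_j}}+\mu\cdot\frac{\eta}{R_j}\le2\eta.$$
The union bound completes the proof. ∎

### Proof of Theorem 1

The choice of $N$ gives $\kappa\eta\le\mu^2/(CJ^2)$. Subtract (3) at $z$ from (3) at $z'$. By Lemma 1 and Hoeffding's inequality, with probability at least $1-\delta/2$, each linear term in each configuration contributes
$$O\Big(\mu\sqrt{\kappa R_j\Lambda/n_j}\Big)=O(\mu\sqrt{\kappa\eta}).$$
Together with Lemma 2, the total error is $O(J\mu\sqrt{\kappa\eta}+J^2\eta)$, which is at most $\mu^2$ for large $C$.

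Every comparison made by Algorithm 1 is a configuration, because $c_j$ was set at most $2^j-1$ steps earlier. On the above event, each move therefore raises the AUC by at least $\mu^2$. So the algorithm stops inside the loop, at a point no worse than $0$. At that point no neighbor improves the AUC by more than $3\mu^2$. Assumption 3 then gives $\mu|\partial_i \mathrm{AUC}|\le3\mu^2+\mu^2/2$ for every $i$.

Level $j$ uses $O(dn_j\lceil T/2^{j-1}\rceil)=O(dNT)$ queries. Since $N=\tilde O(d\kappa/\mu)$, the total is $O(dJNT)=\tilde O(d^2\kappa\mu^{-3})=\tilde O(d^2\mu^{-\gamma})$. ∎

## Appendix B: The Lower Bound

We construct a function whose stationary points reveal a hidden key, realize it as an AUC, and then show that the key is expensive to find.

By Remark 1, it suffices to construct instances with an absolute constant $K$. Throughout, $\epsilon$ is below a small absolute constant. Let $L$ and $C_0$ be large absolute constants, and set
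$$\epsilon_0=C_0\epsilon,\qquad m=\lceil500\log(1/\epsilon)\rceil,\qquad w=\begin{cases}\epsilon_0,&\beta<1/4,\\ 1/(L^2m),&\beta\ge1/4,\end{cases}$$
$$\rho=\frac w{50},\qquad M_1=\Big\lfloor\frac1{L\epsilon_0}\Big\rfloor,\qquad M_2=\Big\lfloor\frac1{L\sqrt w}\Big\rfloor,\qquad b=8\sqrt m\,\epsilon_0w^{-\beta}.$$
Then $\epsilon_0\le w\le1/(L^2m)$, $M_1,M_2\ge1$, and $b\le w^\beta/2$. Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

### The Landscape

**Keys.** A *key* is a vector $\theta\in\{\pm m^{-1/2}\}^m$, attached to a block $y\in\mathbb R^m$ of coordinates. Define
$$V(y)=\int_0^{\|y\|}\sigma(r/\rho-4)\,dr,\qquad \ell_\theta(y)=\langle\theta,y\rangle-\tfrac12V(y),\qquad H_\theta(y)=w\sum_{i=1}^m\theta_i\sin\frac{\sin y_i}{w}.$$
Direct calculation gives the following properties.

- We have $(\|y\|-5\rho)_+\le V\le(\|y\|-4\rho)_+$ and $\|\nabla^2V\|\lesssim1/\max\{\rho,\|y\|\}$.
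- The gradient $\nabla V$ is a nonnegative multiple of $y$. Its norm is at most $1$, and equals $1$ for $\|y\|\ge5\rho$.
- We have $|H_\theta|\le w\sqrt m$, $\|\nabla H_\theta\|\le1$ and $\|\nabla^2H_\theta\|\lesssim1/w$.
- For $\|y\|\le5\rho$, we have $\|\nabla H_\theta-\theta\|\le1/100$.

A point *touches* $\theta$ if $\ell_\theta(y)>\rho$. This implies $\langle\theta,y\rangle>\|y\|/5$. By Hoeffding's inequality, a fixed point touches a uniformly random key with probability at most $e^{-m/50}\le\epsilon^{10}$.

**Chains.** A *register* consists of a scalar clock $u$ and four blocks. A *chain* of length $M$ and scale $s$ on a register has keys $\theta^1,\dots,\theta^M$, with key $k$ attached to block $k\bmod4$. Write $\tau=u/(Ls)$. For $1\le k\le M$, put
$$a_k=\sigma(\ell_{\theta^k}/s-1),\quad\lambda_k=\sigma(\tau-k+1)-\sigma(\tau-k),\quad\omega_k=\sigma(\tau-k+2)\,\sigma(k+2-\tau).$$
Also put $a_0=1$, $a_{M+1}=0$ and $\lambda_0=1-\sigma(\tau)$. The function $\omega_k$ equals $1$ for $|\tau-k|\le1$, which covers the support of $\lambda_k$. It vanishes for $|\tau-k|\ge2$.

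Let $\Gamma_s(r)=4\int_0^r\sigma(x/\rho-1)\,\sigma(3-x/s)\,dx$. This function is nondecreasing, vanishes for $r\le\rho$, has slope $4$ on $[2\rho,2s]$, and is at most $12s$. The chain contributes
$$D=\sum_{k=1}^M\big(2u\lambda_ka_k+\omega_k\Gamma_s(\ell_{\theta^k})\big),\qquad 0\le D\le2(M+1)Ls+48s.$$

**Nesting.** We use five registers, so the dimension is $20m+5$. Any further coordinates are ignored. One register carries the *outer* chain, numbered $0$, of length $M_1$ and scale $1$. The other four carry the *inner* chains $t=1,\dots,M_1$, of length $M_2$ and scale $\sqrt w$, with chain $t$ on inner register $t\bmod4$. Superscripts on $a$, $\omega$ and $D$ indicate the chain. Note that $D^t\le52$ for $t\ge1$ and $\epsilon_0D^0\le52$.

Each key has a *window* $W_\theta$ and a *gate* $g_\theta$:

| Key | Window $W_\theta$ | Gate $g_\theta$ |
|---|---|---|
| Key $t$ of the outer chain | $\omega^0_t$ | $W_\theta\,\sigma(a^0_{t-1}+a^0_{t+1})\,a^t_{M_2}$ |
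| Key $k$ of inner chain $t$ | $\omega^0_t\,\omega^t_k$ | $W_\theta\,\sigma(a^t_{k-1}+a^t_{k+1})$ |

Windows depend only on the clocks. Two keys in the same block never have nonzero windows simultaneously. Since $a_k$ varies only where $\|y\|\ge s$, the gates satisfy
$$\|\nabla g_\theta\|\lesssim w^{-1/2},\qquad\|\nabla^2g_\theta\|\lesssim w^{-1}, \tag{6}$$
with constants independent of $L$. Gates are nonnegative, so their gradients vanish wherever they do.

Finally, define
$$\Phi=\sum_{\text{registers}}(2\lambda_0-1)u-\sum_{\text{blocks}}V+D^0+\sum_{t=1}^{M_1}\omega_t^0D^t+\frac14\sum_{\theta\text{ outer}}\sin\Big(\frac{\pi g_\theta}2\Big)H_\theta,$$
$$\Xi=\frac14\sum_{\theta\text{ inner}}\sin\Big(\frac{\pi g_\theta}2\Big)H_\theta,\qquad\Psi=\Phi+\Xi.$$
We have $\Phi(0)=\Xi(0)=0$, $|\Xi|\le1$ and $\epsilon_0\Phi\le100$.

Only boundedly many terms are nonzero near any point. A term $2u\lambda_ka_k$ has gradient $O(ML)$ and Hessian $O(ML/s)$. The other terms have gradient $O(1)$ and Hessian $O(1/w)$. Multiplying an inner chain by $\omega_t^0$ preserves these orders. Since $w\ge\epsilon_0$,
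$$\text{the gradients and Hessians of }\epsilon_0\Phi\text{ and }\epsilon_0\Xi\text{ are }O(1). \tag{7}$$

**Lemma 3.** *For a sufficiently large absolute constant $L$, every point with $\|\nabla\Psi\|\le1/10$ touches the last outer key.*

*Proof.* Fix such a point. At most $20$ gates are nonzero there. By (6), differentiating the gates contributes $O(\sqrt{wm})=O(1/L)$ to $\nabla\Psi$ in total.

*Step 1: blocks.* We claim that a key with $W_\theta=1$ has $a\in\{0,1\}$, and that $a=1$ if also $g_\theta=1$. The other keys in its block $y$ have zero windows, so
$$\nabla_y\Psi=-(1+f/2)\nabla V+f\theta+\tfrac14\sin(\pi g_\theta/2)\nabla H_\theta+O(1/L).$$
Here $f=\Gamma_s'(\ell_\theta)+2u\lambda_k\sigma'(\ell_\theta/s-1)/s$. Since $u\lambda_k\ge0$, we have $f\ge\Gamma'_s(\ell_\theta)\ge0$.

If $2\rho\le\ell_\theta\le2s$, then $f\ge4$, so $\langle\nabla_y\Psi,\theta\rangle\ge f/2-5/4-O(1/L)>1/10$. This is impossible. Hence either $\ell_\theta>2s$ and $a=1$, or $\ell_\theta<2\rho$ and $a=0$.

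Suppose $g_\theta=1$ and $\ell_\theta<2\rho$. If $\nabla V\ne0$, then $\|y\|>4\rho$ and
$$\langle\theta,y\rangle<2\rho+(\|y\|-4\rho)/2=\|y\|/2.$$
Write $p=(1+f/2)\|\nabla V\|$. Whether or not $\nabla V$ vanishes, every $q\ge0$ satisfies
$$\|-(1+f/2)\nabla V+q\theta\|^2\ge p^2+q^2-pq\ge\tfrac34\max\{p,q\}^2.$$
If $\|y\|\ge5\rho$, then $p\ge1$, and taking $q=f$ gives $\|\nabla_y\Psi\|\ge\sqrt3/2-1/4-O(1/L)$. If $\|y\|<5\rho$, taking $q=f+1/4$ gives $\|\nabla_y\Psi\|\ge\sqrt3/8-1/400-O(1/L)$. Both bounds exceed $1/10$, which proves the claim.

*Step 2: inner clocks.* Consider an inner chain $t$ with $\omega_t^0=1$, and write $M=M_2$. The other chains on its register are multiplied by zero. Since $\Gamma_s\le12s$ and $|\partial_u\omega_k|\lesssim1/(Ls)$, its clock satisfies
$$\partial_u\Psi=\partial_u\Theta+O(1/L),\qquad\Theta=-u+2u\sum_{k=0}^M\lambda_ka_k. \tag{8}$$
Thus $\partial_u\Theta\ne\pm1$. This excludes $\tau\le0$, where $\Theta=u$, and $\tau\ge M+1$, where $\Theta=-u$.

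Suppose $\tau\in[k,k+1]$ with $0\le k<M$. Key $k+1$ has window $1$, and so does key $k$ if $k\ge1$. Hence $a_k,a_{k+1}\in\{0,1\}$. If $a_k=1$, the gate of key $k+1$ equals $1$, so $a_{k+1}=1$ by Step 1. The converse holds in the same way for $k\ge1$, and trivially for $k=0$. So $a_k=a_{k+1}$ and $\Theta=\pm u$ on this interval, which is again excluded.

It follows that $\tau\in[M,M+1]$, and so $a_M\in\{0,1\}$. The value $a_M=0$ would give $\Theta=-u$. Therefore $a^t_{M_2}=1$ whenever $\omega^0_t=1$.

*Step 3: the outer clock.* Equation (8) also holds for the outer chain, because $\sum_t|\partial_u\omega_t^0|D^t=O(1/L)$. By Step 2, the extra factor in an outer gate equals $1$ whenever its window does. The same argument gives $a^0_{M_1}=1$. ∎

### Realizing the Landscape as an AUC

Fix a smooth nondecreasing function $\chi$ that is the identity on $[-2,101]$ and has compactly supported derivative. Let $U=U_0+U_1$, where $U_0$ has a fixed smooth density supported in $[0,1]$ and $U_1$ is independent and uniform on $[0,2\pi w]$. Then $U/w$ is uniform modulo $2\pi$. The density $p_U$ is bounded and Lipschitz with absolute constants.

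A **positive** example has one of two equally likely types.

- Type I has score $U+\chi(\epsilon_0\Phi(z))$.
- Type II independently and uniformly picks one of the $16$ inner blocks $y$, an index $i\le m$ and a sign $\zeta$. For each key $\theta$ in that block, it carries a bit $\xi_\theta\in\{\pm1\}$. Given these choices and $U$, the bits are independent with means $-b\zeta\sqrt m\,\theta_i\sin(U/w)$. Its score is
$$U+\zeta\sin y_i+\frac{\pi w}2\sum_\theta\xi_\theta\,g_\theta(z).$$

All positive scores lie in a fixed bounded interval. Let $\psi\ge0$ be a fixed smooth compactly supported function equal to $1$ on it. A **negative** example has a score independent of $z$, with density
$$c_0\,\psi(s)\big(1+w^\beta\cos(s/w)\big).$$
The normalizing constant $c_0$ lies between two positive absolute constants.

**Lemma 4.** *This instance satisfies Assumptions 1–3 with an absolute constant $K$. For sufficiently large $C_0$, every $\epsilon$-solution touches the last outer key.*

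*Proof.* On the range of the positive scores, $G_-(s)=\text{const}+c_0(s+w^{1+\beta}\sin(s/w))$. Writing $h=h(z,X^+)$, we get
$$\mathrm{AUC}(z)=\text{const}+c_0\,\mathbb Eh+c_0w^{1+\beta}\,\mathbb E\sin(h/w).$$
Both $\zeta$ and the bits have unconditional mean zero. Hence $\mathbb Eh=\mathbb EU+\chi(\epsilon_0\Phi)/2$.

Type I examples contribute nothing to the last expectation. Neither do type II examples whose block has no nonzero gate. For the remaining examples, let $\theta$ be the unique key in the block with nonzero gate, and put $\phi=U/w$ and $v=\zeta\sin(y_i)/w$. Then
$$\sin(h/w)=\sin(\phi+v)\cos(\pi g_\theta/2)+\xi_\theta\cos(\phi+v)\sin(\pi g_\theta/2).$$
Average over the bit and over $U$, using $\mathbb E[-\sin\phi\cos(\phi+v)]=\frac12\sin v$. The result is
$$\tfrac12\,b\sqrt m\,\theta_i\sin\Big(\frac{\sin y_i}w\Big)\sin\Big(\frac{\pi g_\theta}2\Big).$$
Averaging over the index, block and type gives $\mathbb E\sin(h/w)=b\,\Xi/(16\sqrt m\,w)$. By the choice of $b$,
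$$\mathrm{AUC}(z)-\mathrm{AUC}(0)=\frac{c_0}2\big(\chi(\epsilon_0\Phi(z))+\epsilon_0\Xi(z)\big). \tag{9}$$

Assumptions 1 and 3 follow from (6), (7) and (9). Assumption 2 holds for the negatives because $w^\beta\cos(s/w)$ has $\beta$-Hölder constant at most $2$. It holds for type I by (7), since bounded Lipschitz functions are $\beta$-Hölder.

For type II, condition on the block, $i$ and $\zeta$, and put $r=s-\zeta\sin y_i$. Let $F_{\theta,\xi}(r)=\Pr(U\le r,\ \xi_\theta=\xi)$. The conditional distribution function of the score is
$$\Pr(U\le r)+\sum_\theta\sum_{\xi=\pm1}\Big[F_{\theta,\xi}\big(r-\tfrac{\pi w}2\xi g_\theta(z)\big)-F_{\theta,\xi}(r)\Big].$$
Each $F'_{\theta,\xi}(r)$ has the form $\frac12p_U(r)(1\pm b\sin(r/w))$. It is bounded and $\beta$-Hölder with absolute constants because $b\le w^\beta$. By (6), each bracket therefore has a bounded $\beta$-Hölder gradient in $(z,s)$. That gradient vanishes where $g_\theta=0$, so comparing two points involves at most two keys. This proves Assumption 2.

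Finally, suppose $\mathrm{AUC}(z)\ge\mathrm{AUC}(0)$. By (9), $\chi(\epsilon_0\Phi(z))\ge-\epsilon_0$, so $\epsilon_0\Phi(z)\in(-2,101)$. Thus $\nabla\mathrm{AUC}(z)=\frac12c_0\epsilon_0\nabla\Psi(z)$. If $c_0C_0\ge20$, Lemma 3 applies to every $\epsilon$-solution. ∎

### Proof of Theorem 2

Draw all keys independently and uniformly, and put $n=\lfloor b^{-2}\rfloor$. Consider an algorithm that makes at most $Q\le M_1M_2n$ queries. Treat its output as one further query, made on a negative example. For small $\epsilon$, we have $Q+1\le\epsilon^{-4}$ and there are at most $\epsilon^{-2}$ keys.

A query on a type II example *reads* that example's bit $\xi_\theta$ if $g_\theta(z)\ne0$. Each query reads at most one bit. Neither the score nor its gradient at $z$ depends on the other bits. Call a key $\theta$ *guessed* if some query touches it and the following holds before the first such query:

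- for an outer key, no query has had $g_\theta\ne0$;
- for an inner key, the bits $\xi_\theta$ of at most $n$ examples have been read.

*Step 1: keys are rarely guessed.* Fix one key $\theta$ and define a modified oracle. Replace its functions $a$ and $\Gamma_s(\ell_\theta)$ by zero everywhere, including inside gates. If $\theta$ is outer, also delete its term containing $H_\theta$. If $\theta$ is inner, make its bits fair coins.

The run against the modified oracle is independent of $\theta$. It therefore touches $\theta$ with probability at most $(Q+1)\epsilon^{10}\le\epsilon^6$.

If $\theta$ is outer, the two oracles return the same value and gradient at every query that does not touch $\theta$ and has $g_\theta=0$. So $\theta$ is guessed with probability at most $\epsilon^6$.

If $\theta$ is inner, stop the run just before answering the first query that touches $\theta$ or would read an $(n+1)$-st bit for $\theta$. Whether $\theta$ is guessed is determined by the keys and this stopped run. Until the stop, the two oracles differ only in the law of at most $n$ adaptively chosen bits.

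Condition on the keys and on all randomness other than the bits for $\theta$. Each newly read bit multiplies the likelihood ratio by $1+\xi\bar\xi$, where $\bar\xi$ is its true conditional mean and $|\bar\xi|\le b$. Under fair bits, this factor has conditional second moment at most $1+b^2$. The whole likelihood ratio thus has second moment at most $(1+b^2)^n\le e$. By Cauchy–Schwarz over all the randomness, $\theta$ is guessed with probability at most $\sqrt{e\epsilon^6}\le2\epsilon^3$.

By the union bound, no key is guessed with probability at least $1-2\epsilon$.

*Step 2: without guessing, the budget is too small.* Suppose that no key is guessed. Then the first touch of any key is strictly preceded by a query at which its gate is nonzero. For a key of index $k\ge2$, that earlier query touches key $k-1$ or key $k+1$ of the same chain.

Consequently, if the last key of a chain is touched, all its keys are. Indeed, fix $k\ge2$ and consider the first query that touches a key of index at least $k$. An earlier query touches a neighbor of that key, and this neighbor can only be key $k-1$.

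Now suppose the output is an $\epsilon$-solution. By Lemma 4 it touches the last outer key, so all outer keys are touched. The gate of outer key $t$ is nonzero only at points that touch the last key of inner chain $t$. Hence all $M_1M_2$ inner keys are touched. More than $n$ bits were read for each of them, which contradicts $Q\le M_1M_2n$.

The algorithm therefore succeeds with probability at most $2\epsilon<1/2$ on average over the keys, and hence for some fixed choice of keys. Finally,
$$M_1M_2n\gtrsim\frac{w^{2\beta-1/2}}{m\,\epsilon^3}\gtrsim\begin{cases}\epsilon^{-(7/2-2\beta)}\,m^{-1},&\beta<1/4,\\[2pt] \epsilon^{-3}\,m^{-5/2},&1/4\le\beta\le1.\end{cases}$$
Since $m=O(\log(1/\epsilon))$, this proves the theorem. ∎
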